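# Beyond linear estimators: Optimality of block hierarchical regression on trees of any size

Claude

*Autonomous unpublished manuscript*

> **The block hierarchical regression behind the BlueDown algorithm is known to give the best linear unbiased estimate of census counts from their noisy measurements. Since counts are non-negative integers, nonlinear estimators may do better. We bound their advantage independently of the size and depth of the geographic hierarchy. At privacy parameter $\rho\le1$ and per-node condition number $\kappa$, no unbiased estimator lowers the variance of any linear query by a factor greater than $1+O(\kappa\rho^{-4}e^{-\pi^2/(12\rho)})$. This bound is tight up to powers of $\rho$. A minimax version covers biased estimators as well. We also give a linear-time estimator that is integer-valued, consistent and exactly unbiased, at a variance cost of at most $1+\rho$ on every linear query.**

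The 2020 U.S. Census protected its respondents by adding discrete Gaussian noise to billions of counts, arranged along a tree of geographic regions [1]. Published tables are estimated from these noisy counts. Any accuracy that the estimation step fails to extract is lost to data users without any gain in privacy.

Ghazi, Kamath, Kumar, Manurangsi and Sealfon [2] showed how to compute the best linear unbiased estimator (BLUE) of all counts, subject to equality constraints, in time linear in the size of the tree. Their Theorem 1 extends work of Cumings-Menon and Zhuravlev [3] and is the basis of their BlueDown algorithm.

That theorem leaves two gaps. First, it compares the output only with linear estimators. For real parameters and continuous Gaussian noise this costs nothing, but for integer parameters least squares can be beaten [4, 5]. Second, the BLUE is fractional, and BlueDown reaches integers through a heuristic with no variance guarantee.

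We address both gaps for counting queries with discrete Gaussian noise, structural zeros and exact state totals. We extend the optimality statement from linear estimators to all estimators, up to a factor that does not grow with the tree. We then show that integer outputs can achieve nearly the same variance.

### The Census measurement model

Each node of the tree holds a histogram over demographic buckets and reports noisy answers to counting queries about it. Two numbers enter our bounds. The first is the zero-concentrated differential privacy parameter $\rho$ [6]. The second is a condition number $\kappa$ for the per-node information matrices. With 2,016 buckets, $\kappa\le10^5$ as soon as each single-bucket query receives 3% of the largest per-node budget, however many blocks the tree has.

### Optimality among all estimators

Let $\hat x$ be the BLUE, and let $T$ be any estimator that is unbiased on non-negative integer tables. We prove that
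$$\operatorname{Cov}(\hat x)\preceq\Big(1+O\big(\kappa\rho^{-4}e^{-\pi^2/(12\rho)}\big)\Big)\operatorname{Cov}(T)$$
(Theorem 1, Supplementary Materials). The inequality holds table by table, including tables in which almost every cell is empty. If state totals are public, it needs only one moderately populated cell per state, in a common bucket. As a matrix inequality, it also covers regions that cut across the tree.

The second part of Theorem 1 drops unbiasedness and compares worst-case mean squared errors. There the excess factor decays like $e^{-2\pi^2/\rho}$. At $\rho=1/2$ and $\kappa=10^5$, no estimator improves the worst-case error of any linear query by even 0.01%.

The difficulty is to avoid any dependence on the number $N$ of cells. The standard smoothing bound for lattices [7] would require $\rho=O(1/\log N)$. We instead imitate the Cramér–Rao score by a signed combination of likelihood ratios, in the manner of Barankin [8]. A new kernel inequality charges the error of this imitation to individual nodes of the tree. What remains is a problem in one variable.

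### Enforcing integrality

We round one count at a time, from the top of the tree down, and refit the other counts after each rounding. Privacy forces a change of one person to have a small effect on the measurements, so each refit is short. The output is unbiased, and its covariance is at most $1+\rho$ times the nominal covariance of the BLUE (Theorem 2). A loss of order $\rho$ is unavoidable for integer outputs.

### Sharpness and scope

The constant $\pi^2/12$ and the linear dependence on $\kappa$ are both optimal (Theorem 3). As $\rho\to0$ there is therefore a threshold at $\rho\ln\kappa=\pi^2/12$. Below it, the BLUE is asymptotically best among all unbiased estimators. Above it, there are workloads and tables on which the BLUE loses by an unbounded factor.

The results have three limits.

- Theorem 1 of [2] permits arbitrary workloads and per-node equalities. We treat counting queries and the equalities that the Census uses.
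- Our integer outputs can be negative.
- The 2020 person tables used $\rho=2.56$ [1], outside the range of Theorem 1. At that value Theorem 2 still applies. Remark 2 gives a bound independent of the tree, but it is far from 1.

### Outlook

Under strong privacy and well-conditioned workloads, a substantial gain over the BLUE must come from accepting bias and exploiting features of the true table, such as sparsity. It remains open to obtain a factor near 1 for the specific 2020 budget allocation.

---

# Supplementary Materials

## Materials and Methods

**Geocodes and demographics.** Let $\mathcal T$ be a tree with root $\mathsf{rt}$, and let $\mathcal B$ be a set of buckets. A *cell* is a pair $i=(\ell,b)$ of a leaf and a bucket. A *table* is a vector $x$ indexed by cells. We write $x_u\in\mathbb R^{\mathcal B}$ for its sum over the leaves below node $u$, so parents and children are automatically consistent.

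**Input measurements.** Node $u$ has a 0/1 workload matrix $W_u$ and reports $W_ux^\star_u$ plus noise. Stacking all measurements gives $y=Wx^\star+\eta$, where $W$ is a 0/1 matrix with one column per cell. The $\eta_j$ are independent discrete Gaussians with parameters $\sigma_j^2$. Set $w_j=\sigma_j^{-2}$ and $\Sigma=\operatorname{diag}(\sigma_j^2)$, with block $\Sigma_u$ at node $u$. Define
$$Q_u=W_u^\top\Sigma_u^{-1}W_u,\qquad Q=W^\top\Sigma^{-1}W,\qquad \langle z,z'\rangle_Q=z^\top Qz'=\sum_u z_u^\top Q_uz'_u .$$
Let $\beta=\max_iQ_{ii}$, the maximum being over all cells. The parameter $\kappa$ is any number such that, for some $\mu>0$,
$$\mu I\preceq Q_u\preceq\kappa\mu I\quad\text{for all }u.$$
The condition number of $Q$ itself may be far larger than $\kappa$.

**Invariants and constraints.** An arbitrary set of cells is declared structurally zero, and the other cells are *free*. We consider two variants.

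- *Without totals.* There are no further equalities. We set $\rho=\beta/2$.
- *With totals.* As in [2], the children of the root are grouped into states of one or two nodes, and each state's population is public. We assume that, for some bucket $b_0$, each state $S$ has a free *reference cell* $r(S)$ with bucket $b_0$. We set $\rho=\beta$.

By [9], the measurements are $\rho$-zero-concentrated differentially private. Neighboring datasets differ by adding or removing a person in the first variant, and by replacing one in the second.

**Accuracy metrics.** Let $\mathcal H$ be the space of tables satisfying the homogeneous equality constraints. For a query vector $a$, let $\delta\in\mathcal H$ be the vector with
$$\langle\delta,z\rangle_Q=a^\top z\quad\text{for all }z\in\mathcal H.$$
Writing $\delta=Ca$ defines the *nominal covariance* $C$. This is the covariance of the BLUE when the noise has covariance $\Sigma$. Put
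$$\mathsf V=a^\top Ca=a^\top\delta=\|\delta\|_Q^2 .$$
We assume $\mathsf V>0$, since otherwise there is nothing to prove.

By the normal equations, constrained least squares with weights $w_j$ answers the query with error
$$\xi(\eta)=\delta^\top W^\top\Sigma^{-1}\eta .$$
Since $\operatorname{Var}\eta_j\le\sigma_j^2$ by (S2) below, we have $\mathbb E\xi^2\le\mathsf V$. Hence the BLUE satisfies $\operatorname{Cov}(\hat x)\preceq C$, and it suffices to compare other estimators with $C$.

## Supplementary Text

Sections §1–§2 fix notation, and §3 proves the kernel inequality. In §4 we construct two differentiation rules in one variable, and in §5 we combine them with the kernel inequality to prove the main theorem. The integer estimator is in §6, the matching example is in §7, and §8 discusses related work.

### §1. Technical background

We write $\mathbf i=\sqrt{-1}$. For complex $t$ let $p_{\sigma,t}(n)=e^{-(n-t)^2/2\sigma^2}/Z(t)$, where $Z(t)$ makes the sum over $n\in\mathbb Z$ equal to 1. The discrete Gaussian is $p_{\sigma,0}$. Poisson summation gives
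$$Z(t)=\sigma\sqrt{2\pi}\,\theta(t),\qquad\theta(t)=\sum_{k\in\mathbb Z}e^{-2\pi^2\sigma^2k^2}e^{2\pi\mathbf ikt}.\tag{S1}$$
Differentiating $\ln Z$ twice at 0 gives $\operatorname{Var}(p_{\sigma,0})/\sigma^2=1+\sigma^2\theta''(0)/\theta(0)$. Therefore
$$0\le1-\frac{\operatorname{Var}(p_{\sigma,0})}{\sigma^2}\le8\pi^2\sigma^2\sum_{k\ge1}k^2e^{-2\pi^2\sigma^2k^2}.\tag{S2}$$

**Fact 1** (Dedekind's transformation formula [10]). *For $s>0$,*
$$\prod_{t\ge1}(1-e^{-st})=\sqrt{2\pi/s}\;e^{s/24-\pi^2/(6s)}\prod_{t\ge1}(1-e^{-4\pi^2t/s}).$$
*In particular, the left side is $\Theta(s^{-1/2}e^{-\pi^2/(6s)})$ for $s\le4$.*

All constants in $O$, $\Omega$ and $\Theta$ are absolute.

### §2. Moves and likelihood ratios

Each free cell $i$ has a *move* $v_i$. Without totals, $v_i=e_i$. With totals, $v_i=e_i-e_{r(S)}$, where $S$ is the state of $i$. The nonzero moves form a basis of the lattice $\Lambda$ of integer points of $\mathcal H$. Every $\delta\in\mathcal H$ satisfies $\delta=\sum_i\delta_iv_i$. Let $G_{ii'}=\langle v_i,v_{i'}\rangle_Q$.

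For a fixed measurement $j$, the nonzero values of $(Wv_i)_j$ are all $+1$ or all $-1$. This is clear without totals. With totals, a measurement below the root sees only one state, and a measurement at the root counts either all reference cells or none. Setting $D_i=\{j:(Wv_i)_j\ne0\}$, we obtain
$$G_{ii'}=\sum_{j\in D_i\cap D_{i'}}w_j.\tag{S3}$$

Let $p$ be the law of $\eta$. For $z\in\Lambda$ put $L_z(\eta)=p(\eta-Wz)/p(\eta)$. A change of variables and completion of the square give, for any estimator $T$ with finite variance at $x^\star$,
$$\mathbb E_{x^\star}[TL_z]=\mathbb E_{x^\star+z}[T],\qquad\mathbb E[L_zL_{z'}]=e^{\langle z,z'\rangle_Q}.\tag{S4}$$

### §3. A kernel inequality for block hierarchical workloads

For $\lambda>0$ and $\delta\in\mathcal H$, define
$$K_\lambda(\delta)=\sum_{i,i'}\delta_i\delta_{i'}\big(e^{\lambda G_{ii'}}-1\big).$$

**Lemma 1.** $K_\lambda(\delta)\le3\kappa\lambda(2+\lambda\rho)^2e^{2\lambda\rho}\,\|\delta\|_Q^2$.

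*Proof.* Multiplying all weights by $\lambda$ leaves $\kappa$ unchanged, so we may take $\lambda=1$. For any table $\zeta$, with absolute values taken entrywise, define
$$\mathcal E(\zeta)=\sum_u|\zeta_u|^\top Q_u|\zeta_u|\le\kappa\mu\sum_u\|\zeta_u\|_2^2\le\kappa\|\zeta\|_Q^2 .$$
We count each node among its own ancestors. Let $P_u$ be the sum of $Q_{u'}$ over the ancestors $u'$ of $u$. The entries of $Q_u$ are non-negative, and those of $P_u$ lie in $[0,\beta]$. We prove three claims.

*(C1) Every table $\zeta$ satisfies $\sum_{i,i'}\zeta_i\zeta_{i'}(e^{Q_{ii'}}-1)\le e^\beta\mathcal E(\zeta)$.*

For $i=(\ell,b)$ and $i'=(\ell',b')$, we have $Q_{ii'}=P_u(b,b')$ at the lowest common ancestor $u$ of $\ell$ and $\ell'$. Telescoping over all common ancestors turns the sum into
$$\sum_u\sum_{b,b'}\zeta_{u,b}\,\zeta_{u,b'}\Big(e^{P_u(b,b')}-e^{P_u(b,b')-Q_u(b,b')}\Big).$$
Each bracket lies in $[0,e^\beta Q_u(b,b')]$, which proves (C1). Without totals, $G$ agrees with $Q$ and $\beta=2\rho$, so the lemma follows in that variant.

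*(C2) If $r$ is a cell and $d$ is a table with $\sum_id_i=0$, then*
$$\sum_{i,i'}d_id_{i'}e^{\langle e_i-e_r,\,e_{i'}-e_r\rangle_Q}\le(2+\beta)^2e^{2\beta}\mathcal E(d).$$

Put $\zeta_i=d_ie^{-Q_{ir}}$. The left side equals $e^{Q_{rr}}\sum_{i,i'}\zeta_i\zeta_{i'}e^{Q_{ii'}}$. By (C1) it is at most
$$e^\beta\Big[\big(\textstyle\sum_i\zeta_i\big)^2+e^\beta\mathcal E(\zeta)\Big].\tag{S5}$$
Write $r=(\ell_0,b_0)$, and let $\Pi$ be the path from the root to $\ell_0$. For $u\in\Pi$ set
$$c_{u,b}=e^{-P_u(b,b_0)+Q_u(b,b_0)}-e^{-P_u(b,b_0)}\in[0,Q_u(b,b_0)].$$
For $i=(\ell,b)$, telescoping shows that $1-e^{-Q_{ir}}$ is the sum of $c_{u,b}$ over the ancestors $u$ of $\ell$ that lie on $\Pi$. Summing over the leaves below any node $u$ gives
$$\zeta_{u,b}=g_{u,b}\,d_{u,b}-\sum_{u'\in\Pi\text{ strictly below }u}c_{u',b}\,d_{u',b},\qquad\text{with }0<g_{u,b}\le1 .$$
Define $z_b=\sum_{u\in\Pi}Q_u(b,b_0)|d_{u,b}|$. Then $|\zeta_u|\le|d_u|$ off $\Pi$, and $|\zeta_u|\le|d_u|+z$ on $\Pi$. Since $d$ sums to zero, we also have $|\sum_i\zeta_i|\le\|z\|_1$.

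By Cauchy–Schwarz and the entrywise bound on $P_{\ell_0}$,
$$\|z\|_1=\sum_{u\in\Pi}|d_u|^\top Q_ue_{b_0}\le\sqrt{\beta\,\mathcal E(d)},\qquad\sum_{u\in\Pi}z^\top Q_uz=z^\top P_{\ell_0}z\le\beta\|z\|_1^2\le\beta^2\mathcal E(d).$$
The triangle inequality now gives $\mathcal E(\zeta)\le(1+\beta)^2\mathcal E(d)$. Substituting in (S5) proves (C2).

*(C3) The lemma holds with totals.*

Let $\delta^S$ be the restriction of $\delta$ to state $S$. Each $\delta^S$ sums to zero, so the term $-1$ in $K_1$ contributes nothing. For $z\in\mathbb R^{\mathcal B}$ put
$$K^0(z)=\sum_{b,b'}z_bz_{b'}\exp\big((e_b-e_{b_0})^\top Q_{\mathsf{rt}}(e_{b'}-e_{b_0})\big).$$
This is non-negative by the Schur product theorem. Moves in different states interact only at the root, so
$$K_1(\delta)=\sum_SK_1(\delta^S)+K^0(\delta_{\mathsf{rt}})-\sum_SK^0(\delta^S_{\mathsf{rt}}).$$
Drop the last sum. Apply (C2) to each $\delta^S$, and also to $\delta_{\mathsf{rt}}$ on the one-node tree. This gives
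$$K_1(\delta)\le(2+\beta)^2e^{2\beta}\Big(\mathcal E(\delta)+\kappa\mu\sum_S\|\delta^S_{\mathsf{rt}}\|_2^2\Big).$$
Each $\delta^S_{\mathsf{rt}}$ is the sum of $\delta_u$ over the one or two nodes $u$ forming $S$. The bracket is therefore at most $3\kappa\mu\sum_u\|\delta_u\|_2^2\le3\kappa\|\delta\|_Q^2$. Here $\beta=\rho$, which completes the proof. ∎

**Lemma 2.** *Let $U_j$ be independent, centered, complex random variables with $1+\mathbb E|U_j|^2\le e^{\lambda w_j}$. Then*
$$\mathbb E\Big|\sum_i\delta_i\Big(\prod_{j\in D_i}(1+U_j)-1\Big)\Big|^2\le K_\lambda(\delta).$$

*Proof.* The products $\prod_{j\in J}U_j$ are orthogonal for distinct sets $J$. So the left side equals
$$\sum_{J\ne\emptyset}\Big(\prod_{j\in J}\mathbb E|U_j|^2\Big)\Big(\sum_{i:\,D_i\supseteq J}\delta_i\Big)^2.$$
This can only grow when each $\mathbb E|U_j|^2$ is replaced by $e^{\lambda w_j}-1$. By (S3), the resulting sum is $K_\lambda(\delta)$. ∎

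**Remark 1.** Without totals, the proof of Lemma 1 only needs each $Q_u$ separately to have condition number at most $\kappa$. Trees with one count per node, as in [11], then have $\kappa=1$ under every allocation of noise.

### §4. Two differentiation rules

The first rule uses only non-negative integer shifts.

**Lemma 3.** *Let $s>0$ and $m\ge1$. Let $P(w)=\sum_{t=0}^m\nu_tw^t$ interpolate $\ln w$ at $w=e^{st}$ for $t=0,\dots,m$. Put $M_k=\sum_t\nu_tt^k$ and $\Delta_m=1-M_1$. Then $M_0=0$,*
$$\sum_{k\ge1}\frac{M_k^2s^k}{k!}=sM_1,\qquad\text{and}\qquad\frac s{1+2s}\prod_{t=1}^m(1-e^{-st})\le\Delta_m\le\prod_{t=1}^m(1-e^{-st}).$$

*Proof.* We have $M_0=P(1)=0$ and $M_1=P'(1)$. The series equals
$$\sum_{t,t'}\nu_t\nu_{t'}e^{stt'}=\sum_t\nu_tP(e^{st})=sM_1.$$

Next, $\ln w=\int_0^\infty\big(\frac1{1+u}-\frac1{w+u}\big)du$. The interpolation remainder of $\frac1{w+u}$ at our nodes is $\frac1{w+u}\prod_{t=0}^m\frac{e^{st}-w}{e^{st}+u}$. Integrate over $u$, divide by $w-1$, and let $w\to1$. We get
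$$\Delta_m=\int_0^\infty\frac1{(1+u)^2}\prod_{t=1}^m\frac{1-e^{-st}}{1+ue^{-st}}\,du .$$
The upper bound is immediate. The lower bound follows from $(1+u)^2\prod_t(1+ue^{-st})\le e^{2u+u/s}$. ∎

The second rule uses complex shifts.

**Lemma 4.** *For $Y>0$ there is a complex measure $\omega$ on the two segments $|\operatorname{Re}t|\le\frac12$, $\operatorname{Im}t=\pm Y$, with total mass 0 and total variation at most $\pi/\sinh^2(\pi Y)$, that has the following property. If $\tau$ is analytic near the strip $|\operatorname{Im}t|\le Y$ and $\tau(t+1)=\tau(t)+c$, then*
$$c\tanh(\pi Y)=\tau'(0)-\int\tau\,d\omega .$$

*Proof.* Integrate $\frac1{2\pi\mathbf i}\,\tau(t)\,\pi^2/\sin^2(\pi t)$ around the rectangle with corners $\pm\frac12\pm\mathbf iY$. By the residue theorem the result is $\tau'(0)$. The vertical sides together contribute
$$\frac{c\pi}2\int_{-Y}^Y\frac{dy}{\cosh^2(\pi y)}=c\tanh(\pi Y).$$
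The horizontal sides define $\omega$, and on them $|\sin\pi t|\ge\sinh\pi Y$. Taking $\tau=1$ shows that $\omega$ has mass 0. ∎

**Lemma 5.** *Let $\rho\le1$, $\sigma^2\ge1/\rho$ and $Y=\pi/\rho-1$. Then $Z$ has no zeros in the strip $|\operatorname{Im}t|\le Y$. If $t$ lies in this strip and $|\operatorname{Re}t|\le\frac12$, then*
$$\sum_n\frac{|p_{\sigma,t}(n)|^2}{p_{\sigma,0}(n)}\le e^{\lambda/\sigma^2},\qquad\text{where }\lambda=Y^2+\frac14+\frac1{60\rho}.$$

*Proof.* Put
$$q=e^{-2\pi(\pi\sigma^2-Y)}=e^{-2\pi}e^{-2\pi^2(\sigma^2-1/\rho)}\le\frac{e^{-2\pi}}{\rho\sigma^2}.$$
By (S1), throughout the strip we have $|\theta(t)-1|\le2q/(1-q)\le d$, where $d=0.004/(\rho\sigma^2)\le0.004$. So there are no zeros. Completing the square shows that the sum equals
$$e^{|t|^2/\sigma^2}\,\frac{\theta(0)\,\theta(2\operatorname{Re}t)}{|\theta(t)|^2}.$$
The logarithm of the fraction is at most $2\ln\frac{1+d}{1-d}\le\frac{4d}{1-d}\le\frac1{60\rho\sigma^2}$. ∎

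### §5. Optimality among all estimators

Estimators may be randomized and may use the public totals.

**Theorem 1.** *Let $\rho\le1$, $A=2\pi^2/\rho$ and $m=\lceil\rho^{-1}\ln(2/\rho)\rceil$. In both variants, the following hold for every tree and every query $a$.*

*(i) Let $x^\star$ be an integer table. Suppose that $T$ is unbiased for $a^\top x$ at the tables $x^\star+tv_i$, for all free cells $i$ and all $t\in\{0,\dots,m\}$. Then*
$$\operatorname{Var}(a^\top\hat x)\le a^\top Ca\le(1+\varepsilon_1)\operatorname{Var}_{x^\star}(T),\qquad\varepsilon_1=O\big(\kappa A^4e^{-A/24}\big).$$

*(ii) Suppose that $\sigma_j^2\ge1/\rho$ for all $j$. Then every estimator $T$ satisfies*
$$a^\top Ca\le(1+\varepsilon_2)\sup_x\mathbb E_x(T-a^\top x)^2,\qquad\varepsilon_2=40\kappa A^4e^{-A}.$$
*The supremum is over all non-negative integer tables, of any population, that respect the structural zeros.*

If $x^\star\ge0$ and there are no totals, all the tables in (i) are non-negative. With totals, this holds once each reference cell contains at least $m$ people. Occupancy bounds may be imposed as well, provided these tables obey them.

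The condition in (ii) is automatic with totals, since $w_j\le\beta$ for every measurement that counts some cell. Without totals, it says that no single measurement uses more than half of $\beta$.

*Proof of (i).* Assume that $T$ has finite variance. Apply Lemma 3 with $s=2\rho(1+\rho)$, and define
$$\Psi=\sum_i\delta_i\sum_{t=0}^m\nu_tL_{tv_i}.$$
Let $G^{\circ k}$ denote the entrywise power of $G$. By (S4), $M_0=0$ and $\sum_i\delta_iv_i=\delta$,
$$\mathbb E\Psi=0,\qquad\mathbb E[T\Psi]=M_1\mathsf V,\qquad\mathbb E\Psi^2=M_1^2\,\mathsf V+\sum_{k\ge2}\frac{M_k^2}{k!}\,\delta^\top G^{\circ k}\delta .$$

Every $G^{\circ k}$ is positive semidefinite, so $\delta^\top G^{\circ k}\delta\le k!\,\lambda^{-k}K_\lambda(\delta)$ for all $\lambda>0$. Take $\lambda=k/(2\rho)$ in Lemma 1 and use Stirling's formula. This gives
$$\delta^\top G^{\circ k}\delta\le O(\kappa k^{7/2})\,(2\rho)^{k-1}\mathsf V\le\Gamma s^{k-1}\mathsf V,\qquad\Gamma=O(\kappa\rho^{-7/2}),$$
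because $\sup_kk^{7/2}(1+\rho)^{1-k}=O(\rho^{-7/2})$.

By Lemma 3, $\sum_{k\ge2}M_k^2s^{k-1}/k!=M_1\Delta_m$. Hence
$$\mathbb E\Psi^2\le(1+\varepsilon_1)M_1^2\,\mathsf V,\qquad\text{where }\varepsilon_1=\Gamma\Delta_m/M_1.\tag{S6}$$
Cauchy–Schwarz now gives $\operatorname{Var}T\ge\mathsf V/(1+\varepsilon_1)$.

It remains to estimate $\varepsilon_1$. Since $2\rho\le s\le4$, Lemma 3 gives $M_1\ge e^{-s}\ge e^{-4}$. The choice of $m$ gives
$$\prod_{t>m}(1-e^{-st})\ge1-e^{-sm}/s\ge\tfrac12 .$$
Fact 1 and $1/s\ge1/(2\rho)-1/2$ then give $\Delta_m=O(\rho^{-1/2}e^{-\pi^2/(12\rho)})$. Thus $\varepsilon_1=O(\kappa\rho^{-4}e^{-\pi^2/(12\rho)})$, as claimed. ∎

*Proof of (ii).* Call a square-integrable real function $F(\eta)$ *equivariant* if $F(\eta+Wz)=F(\eta)+a^\top z$ for all $z\in\Lambda$. Both $\xi$ and
$$F_0=\xi-\mathbb E[\xi\mid\eta\bmod W\Lambda]$$
are equivariant. Take $Y$ and $\lambda$ from Lemma 5, and let $h=\tanh(\pi Y)$. We prove three claims.

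*(C1) Every estimator has worst-case error at least $\mathbb EF_0^2$.*

Let $d=\dim\mathcal H$. Draw $x$ uniformly from the box $x_0+\sum_in_iv_i$, where the sum is over nonzero moves and $n_i\in\{0,\dots,n-1\}$. Without totals take $x_0=0$. With totals, let $x_0$ place $dn$ people in each reference cell. All tables in the box are non-negative and have the same public information.

Given $y=Wx+\eta$, the posterior weight of $x+z$ is proportional to $p(\eta-Wz)$, restricted to the box. Let $\phi(\eta)$ be the variance of $a^\top z$ under these weights on all of $\Lambda$. Let $\phi_k(\eta)$ be the infimum of that variance over restrictions to sets containing every $z$ whose move coordinates lie in $[-k,k]$. The weights have finite second moments, so $\phi_k\uparrow\phi$ pointwise.

The Bayes risk is at least $(1-2k/n)^d\,\mathbb E\phi_k$. Let $n\to\infty$ and then $k\to\infty$. The worst-case error is at least
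$$\mathbb E\phi=\mathbb E\operatorname{Var}(\xi\mid\eta\bmod W\Lambda)=\mathbb EF_0^2 .$$

*(C2) There is a random variable $R$ such that $\mathbb E[F(\xi-R)]=h\mathsf V$ for every equivariant $F$, and $\mathbb ER^2\le\pi^2K_\lambda(\delta)/\sinh^4(\pi Y)$.*

For $|\operatorname{Im}t|\le Y$ define
$$L_{i,t}=\prod_{j\in D_i}\frac{p_{\sigma_j,\,t(Wv_i)_j}(\eta_j)}{p_{\sigma_j,0}(\eta_j)},\qquad\tau_i(t)=\mathbb E[FL_{i,t}].$$
Since $F$ is square-integrable and $\eta$ has all exponential moments, $\tau_i$ is an entire function divided by a product of normalizers $Z(\pm t)$. By Lemma 5 it is analytic near the strip.

Shifting $\eta$ by $Wv_i$ shows that $\tau_i(t+1)=\tau_i(t)+a^\top v_i$. Since $Z'(0)=0$, we have $\tau_i'(0)=\mathbb E[F\,v_i^\top W^\top\Sigma^{-1}\eta]$. Apply Lemma 4 to each $\tau_i$, multiply by $\delta_i$, sum, and take real parts. This gives the identity in (C2), with
$$R=\operatorname{Re}\int\sum_i\delta_i(L_{i,t}-1)\,d\omega(t).$$
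By the sign property in §2, the $j$th factor of $L_{i,t}$ is the same for all $i$ with $j\in D_i$. It has mean 1, and Lemma 5 bounds its second absolute moment by $e^{\lambda w_j}$. Lemma 2 and Minkowski's inequality give the bound on $\mathbb ER^2$.

*(C3) $\mathsf V\le(1+\varepsilon_2)\,\mathbb EF_0^2$.*

Taking $F=\xi$ in (C2) gives $\mathbb E(\xi-R)^2=\mathbb ER^2+2h\mathsf V-\mathbb E\xi^2$. Now take $F=F_0$, apply Cauchy–Schwarz, and use $2h-1\le h^2$. We obtain
$$\frac{\mathsf V}{\mathbb EF_0^2}\le\frac{\mathbb E(\xi-R)^2}{h^2\mathsf V}\le1+\frac{\mathbb ER^2}{h^2\mathsf V}+\frac{1-\mathbb E\xi^2/\mathsf V}{h^2}.$$
By (S2) and $2\pi^2\sigma_j^2\ge A\ge19$, the last term is at most $6Ae^{-A}$.

For the middle term, $Y>2$ gives $\pi^2/(h^2\sinh^4\pi Y)\le1.001\cdot16\pi^2e^{-4\pi Y}$. Direct substitution gives
$$2+\lambda\rho\le\frac A2,\qquad\lambda\le\frac{A^2}{4\pi^2},\qquad2\lambda\rho-4\pi Y=-A+\frac{5\rho}2+\frac1{30}.$$
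By Lemma 1, the middle term is at most $3.003\,e^{38/15}\kappa A^4e^{-A}\le38\kappa A^4e^{-A}$. The two terms sum to at most $\varepsilon_2$. Together with (C1), this proves (ii). ∎

**Remark 2.** A weaker bound, still independent of the tree, holds for every $\rho$. Take $\Psi=\sum_i\delta_i(L_{v_i}-1)$. Then $\mathbb E[T\Psi]=\mathsf V$ and $\mathbb E\Psi^2=K_1(\delta)$. So (i) holds with $m=1$ and with the factor $3\kappa(2+\rho)^2e^{2\rho}$ in place of $1+\varepsilon_1$.

### §6. Handling integrality constraints

For a node $u$ and a bucket $b$, consider the set of free cells below $u$ with bucket $b$. With totals, omit the sets at the root. List the sets as $Z_1,Z_2,\dots$ in breadth-first order of nodes, keeping the nodes of each state adjacent. Together with the states, these sets form a laminar family: any two are nested or disjoint.

Write $x(Z)=\sum_{i\in Z}x_i$, and define
$$\mathcal H_k=\{z\in\mathcal H:z(Z_1)=\dots=z(Z_k)=0\}.$$

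**Algorithm 1.** Start with $x=\hat x$. For each $k$ in turn such that $\mathcal H_k\ne\mathcal H_{k-1}$:

1. Let $g_k$ be the vector of least $Q$-norm in $\mathcal H_{k-1}$ with $g_k(Z_k)=1$.
2. Round $x(Z_k)$ at random to its floor or ceiling, preserving its mean. Let $\chi_k$ be the change.
3. Replace $x$ by $x+\chi_kg_k$.

Output the final table $\tilde x$.

We count floors and biased coin flips as arithmetic operations. As in [2], each node has $O(|\mathcal B|)$ measurements.

**Theorem 2.** *For every $\rho>0$, the table $\tilde x$ is integral, satisfies all equality constraints, and is unbiased. Its covariance satisfies*
$$\operatorname{Cov}(\tilde x)\preceq(1+\beta/2)\,C\preceq(1+\rho)\,C.$$
*It can be computed in $O(|\mathcal T|\cdot\mathsf{poly}(|\mathcal B|))$ operations. Conversely, as $\beta\to0$, there are instances on which every integer-valued unbiased estimator has variance at least $(1+\beta/8-o(\beta))\,C$.*

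*Proof.* We treat the assertions in turn.

*(C1) Integrality and step length.* At step $k$, call $Z_1,\dots,Z_{k-1}$ and the states (if any) the *earlier sets*. By induction their counts are integers, and later steps do not change them.

Group the free cells into classes according to which earlier sets contain them. By laminarity, a class that lies in some earlier set is an earlier set minus a disjoint union of earlier sets. Its count is therefore an integer, and it vanishes on $\mathcal H_{k-1}$. If $Z_k$ is a union of such classes, then $\mathcal H_k=\mathcal H_{k-1}$ and $x(Z_k)$ is already an integer.

Otherwise $Z_k$ splits a class or contains a cell in no earlier set. Then some $e_i-e_{i'}$ or some $e_i$ lies in $\mathcal H_{k-1}$ and has count 1 on $Z_k$. So step $k$ is executed, and $\|g_k\|_Q^2\le2\beta$.

Every free cell appears as a singleton $Z_k$, so $\tilde x$ is integral. All steps lie in $\mathcal H$, so the equality constraints are preserved.

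*(C2) Covariance.* Each $g_k$ is $Q$-orthogonal to $\mathcal H_k$, and hence to all later $g_l$. The $\chi_k$ are martingale differences with conditional variance at most $\frac14$. So $\mathbb E[\tilde x\mid y]=\hat x$, and Bessel's inequality gives
$$\operatorname{Var}(a^\top\tilde x\mid y)\le\frac14\sum_k\langle\delta,g_k\rangle_Q^2\le\frac\beta2\,\mathsf V .$$
Adding $\operatorname{Var}(a^\top\hat x)\le\mathsf V$ proves the bound.

*(C3) Running time.* After step $k$, the difference $x-\hat x$ is $Q$-orthogonal to $\mathcal H_k$. So $x$ minimizes
$$\sum_u(x_u-\hat x_u)^\top Q_u(x_u-\hat x_u)$$
subject to the equality constraints and the counts fixed so far. It is enough to compute this minimizer's value on the next set. The vectors $g_k$ need never be formed.

Let $f_u(z)$ be the minimum of the terms in the subtree of $u$, given $x_u=z$ and the structural zeros. It is a convex quadratic on an affine subspace of $\mathbb R^{\mathcal B}$. Such functions are closed under addition, imposing a linear equation, and the infimal convolution $z\mapsto\min_{z'}\{f(z')+f'(z-z')\}$. Each operation costs $\mathsf{poly}(|\mathcal B|)$. One bottom-up pass thus computes every $f_u$, as well as the convolution $f_{>u}$ over the later siblings of $u$.

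Suppose that $u$ is being processed and its parent is already fixed. Let $z_0$ be the parent's vector minus those of the earlier siblings. Then $x_u$ minimizes $f_u(z)+f_{>u}(z_0-z)$, with the earlier buckets of $z$ fixed.

Two cases remain. Without totals, the root is handled by minimizing $f_{\mathsf{rt}}$. With totals, the children of the root are convolved state by state after imposing each total. For such a child $u$, the minimization includes the root's term and has at most three unknown vectors: $x_u$, the vector of the other node in its state, and the sum over later states. In all cases a step costs $\mathsf{poly}(|\mathcal B|)$.

*(C4) Lower bound.* Measure a single cell twice with $\sigma^2=2/\beta$, without totals, and take $a=1$. Then $\mathsf V=1/\beta$ and $\xi=(\eta_1+\eta_2)/2$. Let $T$ be integer-valued and unbiased, and put $F=T-x^\star$. Let $\Psi'=\Psi/M_1$, with $\Psi$ from the proof of Theorem 1(i).

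Both $\mathbb E[F\Psi']$ and $\mathbb E[\xi\Psi']$ equal $\mathsf V$. By (S6),
$$\mathbb E(\xi-\Psi')^2\le\varepsilon_1\mathsf V=o(1),\qquad\mathbb E(F-\Psi')^2\le\operatorname{Var}T-\mathsf V+o(1).$$
The sum $\eta_1+\eta_2$ is odd with probability $\frac12-o(1)$, and in that case $|F-\xi|\ge\frac12$. The triangle inequality gives $\operatorname{Var}T\ge\mathsf V+\frac18-o(1)$. ∎

By Theorem 1(i), the variance of $\tilde x$ on every query is within a factor $(1+\rho)(1+\varepsilon_1)$ of that of any unbiased estimator, integer-valued or not.

### §7. Tightness

**Theorem 3.** *For every $\kappa\ge1$ and $\rho\le1$, there are an instance without totals, a query $a$, and an estimator $T$ unbiased on all non-negative integer tables, such that at $x^\star=0$,*
$$\operatorname{Var}(a^\top\hat x)\ge\big(1+\Omega(\kappa A^{-1/2}e^{-A/24})\big)\operatorname{Var}(T).$$

*Proof.* We construct the estimator for continuous Gaussian noise and then transfer it.

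*The instance.* Take one node with $N$ cells, split into two equal halves. Put $\beta=2\rho$ and $\alpha=\beta(\kappa-1)/(\kappa+1)$. Measure each cell with weight $\beta-\alpha$. If $\alpha>0$, also measure the sum of each pair of cells from opposite halves, with weight $2\alpha/N$.

Then $Q_{ii}=\beta$. The eigenvalues of $Q$ are $\beta+\alpha$, $\beta-\alpha$, and $\beta$ repeated $N-2$ times, so its condition number is $\kappa$. Let $a$ be $+1$ on one half and $-1$ on the other. Since $C=Q^{-1}$, we have $\mathsf V=N(\kappa+1)/(2\beta)$.

The diagonal entries of $C$ have a common value $v\ge1/\beta$. As $N\to\infty$, we have $v\to1/\beta$ and $\operatorname{tr}(C^2)/N\to1/\beta^2$. Replacing each measurement by many copies with the same total weight leaves $Q$ unchanged. By (S2), this brings $\operatorname{Var}(a^\top\hat x)$ arbitrarily close to $\mathsf V$.

*A function with zero mean at every count.* Let $s=1/v$ and work in $L^2(N(0,v))$. The functions $\psi_t(u)=e^{stu-st^2/2}$ are the likelihood ratios of $N(t,v)$. They satisfy $\langle\psi_t,\psi_{t'}\rangle=e^{stt'}$ and $\langle su,\psi_t\rangle=st$. So the projection of $su$ onto the span of $\psi_0,\dots,\psi_m$ is $\sum_t\nu_t\psi_t$. By Lemma 3, the residual has squared norm $s\Delta_m$.

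Let $\gamma$ be the residual of $u$ after projection onto the closed span of all $\psi_t$ with $t\in\mathbb Z_{\ge0}$. Then $\gamma$ has mean zero under every such $N(t,v)$. Also $\langle\gamma,u\rangle=\|\gamma\|^2=\Delta v$, where $\Delta=\lim_m\Delta_m$. Thus
$$\gamma(u)=\Delta u+\gamma_\perp(u),\qquad\|\gamma_\perp\|^2=\Delta(1-\Delta)v,$$
with $\gamma_\perp$ orthogonal to $1$ and $u$. By Lemma 3 and Fact 1, $\Delta=\Omega(\sqrt s\,e^{-\pi^2/(6s)})$.

*The Gaussian estimator.* Let $g\sim N(0,C)$. For a constant $c$, put
$$T'=\sum_ia_i\big(g_i-c\gamma(g_i)\big)=(1-c\Delta)\,a^\top g-c\sum_ia_i\gamma_\perp(g_i).$$
The Hermite expansion of $\gamma_\perp$ has no terms of degree below 2. So the two terms of $T'$ are orthogonal, and
$$|\mathbb E[\gamma_\perp(g_i)\gamma_\perp(g_{i'})]|\le(C_{ii'}/v)^2\|\gamma_\perp\|^2 .$$
Hence $\mathbb ET'^2\le(1-c\Delta)^2\mathsf V+c^2\Delta\operatorname{tr}(C^2)/v$. The best choice of $c$ gives
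$$\frac{\mathsf V}{\mathbb ET'^2}\ge1+\frac{\Delta v\mathsf V}{\operatorname{tr}(C^2)}=1+\Big(\frac{\kappa+1}2+o(1)\Big)\Delta .$$
For large $N$ this is $1+\Omega(\kappa A^{-1/2}e^{-A/24})$.

*Transfer to discrete noise.* Let $L'_x=\exp(x^\top Qg-x^\top Qx/2)$ be the Gaussian likelihood ratio. By the choice of $\gamma$, we have $\mathbb E[T'L'_x]=a^\top x$ for all $x\in\mathbb Z_{\ge0}^N$.

By (S4), the families $(L'_x)$ and $(L_x)$ have the same Gram matrix. So $L'_x\mapsto L_x$ extends to an isometry between their closed spans. Project $T'$ onto the first span and let $T$ be the image. At $x^\star=0$ we have $y=\eta$, so $T$ is a function of $y$. It satisfies $\mathbb E_xT=\mathbb E_0[TL_x]=a^\top x$ for all $x\in\mathbb Z_{\ge0}^N$, and $\operatorname{Var}_0T\le\mathbb ET'^2$. ∎

### §8. Additional related work

Linear-time least squares for private hierarchical counts goes back to Hay et al. [11]. Cumings-Menon and Zhuravlev [3] treated vector-valued nodes. Ghazi et al. [2], the work closest to ours, added equality constraints and a succinct representation of the covariances. The optimality theorems in these papers concern linear unbiased estimators.

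Our lower bounds use several classical ideas. Testing an estimator against likelihood ratios is due to Barankin [8], Hammersley [4], and Chapman and Robbins [12]. Khan [13] sharpened such bounds for a single integer normal mean. The reduction from minimax to equivariant estimation follows Girshick and Savage [14], and $F_0$ is the error of the best integer equivariant estimator in the sense of Teunissen [5]. Interpolating the logarithm along a geometric progression goes back to Euler [15].

Garban and Sepúlveda [16] study what the fractional parts of a Gaussian field reveal about the field. The rate $e^{-A}$ in Theorem 1(ii) agrees with their formula for one continuous Gaussian variable of variance $1/(2\rho)$. The new ingredient here is Lemma 1, which carries one-variable rates over to hierarchies of arbitrary size.

Algorithm 1 is a mean-preserving form of the nearest-plane method of Babai [17], which Klein [18] randomized. Its covariance analysis resembles that of the Gram–Schmidt walk design [19]. Our additions are the laminar ordering, which ties the step lengths to the privacy parameter, and the linear-time implementation.

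Lebeda, Pagh and Sejer [20] recently improved the measurement stage for hierarchies. They also round tree counts to consistent unbiased integers, adding less than $1/6$ to the variance of each node count. That additive bound can be stronger than ours for a single node count. Theorem 2 controls all linear queries at once, including demographic marginals and regions off the tree, in the presence of structural zeros and state totals.
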